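# Limits of slack-variable synthesis for switched systems with constrained switching and their consequences for weakly hard real-time control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-switching state-feedback gain for a constrained switched system is commonly designed with a slack variable $G$ shared by all nodes and the substitution $Z=KG$. We determine how far this method can be improved by other dimension-free linear matrix inequalities (LMIs) based on the same substitution. Among such LMIs which extend the common quadratic Lyapunov inequality, the best certifiable decay rate is a minimal numerical radius. It is at least half of the common quadratic rate, and the slack-variable LMI with a memory of $d$ labels reaches it up to the factor $1/\cos(\pi/(d+3))$. Both constants are sharp. An LMI of this type which is only required to accept the zero system still gains at most a factor of four in rate over multiplying norms. For single-input weakly hard real-time control systems with the zero strategy, every extension fails if two poles have modulus at least $\sqrt6$, however rare the losses are. For controllable plants of this kind and order two, we prove that the known LMI is feasible whenever any extension is, and we compute exact thresholds.

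## 1 INTRODUCTION

In networked and real-time control, a control input is occasionally lost because a packet is dropped or a deadline is missed. Weakly hard real-time (WHRT) constraints [2] restrict these losses in every time window. The closed loop is then a constrained switched linear system (CSLS), whose switching sequences are the walks of a labeled graph [3]. The simplest controller for such a system is a single gain $K$, which needs no record of past losses.

Searching for a single gain together with node-dependent Lyapunov matrices is a non-convex problem. The classical remedy is one Lyapunov matrix for all nodes [5]. The slack variable $G$ of de Oliveira, Bernussou and Geromel [6], applied to switched systems in [7], lets the Lyapunov matrices differ while only $G$ is shared. This approach is used for WHRT control systems in [3, 4], and Lang, Seidel and Allgöwer [1] develop it for robust quadratic performance of general CSLSs. They note that a shared $G$ is conservative, though less so than a shared Lyapunov matrix [1, Sect. 4]. Many refinements with additional matrix variables or scalar parameters are available [8]. It is therefore natural to ask how much the slack variable gains, and how much any refinement could add.

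For analysis, the accuracy of common and node-dependent quadratic Lyapunov functions is quantified in [9, 10], and the valid systems of Lyapunov inequalities are characterized in [11]. These works do not address the loss caused by convexifying the synthesis problem. The exact LMI hierarchies in [12, 13] produce path-dependent or piecewise linear controllers, not a single gain. Closest to our question is the recent work of D. Lee [14], which gives algebraic and topological obstructions to exact convexification. Neither these obstructions nor hardness results for related problems [15] identify the best sufficient LMI or bound what it achieves.

**Contribution.** We consider strongly connected graphs and all dimension-free LMIs in $G$, the products $A_lG$ and auxiliary matrices which guarantee stability. We call such an LMI an extension if it accepts every common quadratic Lyapunov matrix as $G$.

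We characterize the best decay rate that extensions can certify, and we approach it with LMIs at a speed independent of the system order. It follows that extensions can improve the rate of [1] by a factor arbitrarily close to two, and by no more. A second bound covers LMIs which need not be extensions but accept the zero system. For single-input WHRT control systems with the zero strategy, we turn these bounds into conditions on the plant. In particular, we give a third-order plant on which all these LMIs fail although a single gain is deadbeat.

Several tools are borrowed. For one matrix and $G=I$, the link between the slack-variable LMI and the numerical radius is Ando's theorem [17]. A related interpretation through positive realness is given in [16]. Lemma 2 adapts the known power bound for matrices of numerical radius one [18], and Theorem 3 uses Fejér's sine weights, cf. [19]. The closure properties in Lemma 1 are standard in matrix convexity [20, 21]. Theorem 2 uses the maximum principle for the spectral radius [22].

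**Outline.** Section 2 defines the class of LMIs. Section 3 derives necessary conditions for their feasibility, and Section 4 determines the best achievable rate. Section 5 treats WHRT control systems, and Section 6 revisits the example of [1].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{spr}$ for the spectral radius, $e_t$ for standard unit vectors, and $\mathrm{He}(X)=X+X^{\mathrm T}$. For $S\succ0$, we set $\|A\|_S=\|S^{-1/2}AS^{1/2}\|$. The symbol $\bullet$ marks blocks determined by symmetry. We use $\mathrm{sgn}(0)=1$.

## 2 SYSTEM FORMULATION

We fix a finite, strongly connected graph $\mathcal G=(\mathcal V,\mathcal E)$. An edge $(i,j,l)$ leads from node $i$ to node $j$ and carries a label $l\in\{1,\dots,m\}$. Every label occurs on some edge. A word $l_0\cdots l_{T-1}$ is *admissible* if it is the label sequence of a walk. The CSLS is
$$x(t+1)=A_{l_t}x(t),\qquad A_l=A^u_l+B^u_lK,$$
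where the labels follow an arbitrary infinite walk.

After the substitution $Z=KG$, the matrices
$$M_l=A_lG=A^u_lG+B^u_lZ \tag{1}$$
are linear in $(G,Z)$. Hence every LMI in $G$ and $M=(M_1,\dots,M_m)$ gives a convex synthesis problem.

**Definition 1 (Test).** A *test* consists of real square matrices $L_0,\dots,L_m,N_1,\dots,N_q$ of equal size. It *accepts* a pair $(G,M)$ with $G,M_l\in\mathbb R^{n\times n}$, for any $n\ge1$, if there are $Y_1,\dots,Y_q\in\mathbb R^{n\times n}$ with
$$\mathrm{He}\Big(L_0\otimes G+\sum_{l=1}^mL_l\otimes M_l+\sum_{k=1}^qN_k\otimes Y_k\Big)\succ0. \tag{2}$$
A test may also require some of $G,Y_1,\dots,Y_q$ to be symmetric. It is *feasible* for a plant if it accepts a pair of the form (1).

Thus a test is any finite set of strict block LMIs whose blocks are linear combinations of the variables and their transposes. This is what we mean by dimension-free. The *classical test* requires $G=G^{\mathrm T}$ and
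$$\begin{pmatrix}G&M_l\\ \bullet&G\end{pmatrix}\succ0\quad\text{for all }l,$$
which means $G\succ0$ and $\|A_l\|_G<1$. The *slack test* requires symmetric matrices $X_i$ with
$$\begin{pmatrix}X_j&M_l\\ \bullet&G+G^{\mathrm T}-X_i\end{pmatrix}\succ0\quad\text{for all }(i,j,l)\in\mathcal E. \tag{3}$$
The non-switching synthesis inequalities of [1, Sect. 4] imply (3) for every performance index.

**Definition 2 (Sound test, extension).** A test is *sound* if, for every accepted pair of every order, $G$ is invertible and the CSLS with $A_l=M_lG^{-1}$ is asymptotically stable. It is an *extension* if it accepts every pair which the classical test accepts.

The slack test is an extension, as the choice $X_i=G$ shows. It is also sound. Indeed, (3) gives $G+G^{\mathrm T}\succ X_i\succ0$, and multiplying (3) by $(I,\,-A_l)$ and its transpose gives $X_j\succ A_lX_iA_l^{\mathrm T}$.

The size and the scalar coefficients of a test are arbitrary, so they may be tuned to the plant. Definition 1 does not cover LMIs in which plant-dependent matrices multiply the variables in other ways. In particular, it excludes iterative schemes with reference matrices such as [14, Sect. 4.4].

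For a pair $(G,M)$, we always write $S=\frac12(G+G^{\mathrm T})$ and $A_l=M_lG^{-1}$. The scalar pair with $G=1$ and all $M_l=0$ is denoted by $(1,0)$. It represents the zero system and is accepted by every extension.

## 3 ANALYSIS

Our bounds share one mechanism. From an accepted pair we construct further accepted pairs, and these must be stable as well. The following lemma lists the operations we need.

**Lemma 1.** *Let a test accept $(G,M)$ and the finitely many pairs $(G^s,M^s)$.*

1. *It accepts $(G,M')$ for all $M'$ sufficiently close to $M$.*
2. *If the stacked real matrices $V_s$ have full column rank, then it accepts*
$$\tilde G=\sum_sV_s^*G^sV_s,\qquad \tilde M_l=\sum_sV_s^*M^s_lV_s .$$
*In particular, it accepts direct sums of accepted pairs.*
3. *If the test is sound, then $\tilde G$ is invertible and $\mathrm{spr}(\tilde M_{l_{T-1}}\tilde G^{-1}\cdots\tilde M_{l_0}\tilde G^{-1})\le1$ along every closed walk. This also holds for complex $V_s$ satisfying the rank condition.*
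4. *If the test is sound and accepts $(1,0)$, then $S\succ0$.*

*Proof.* Item 1 holds because (2) is strict. For item 2, transform the auxiliary variables in the same way. If $F_s\succ0$ are the original left sides of (2), the new one is $\sum_s(I\otimes V_s)^{\mathrm T}F_s(I\otimes V_s)\succ0$.

For real $V_s$, item 3 follows by repeating the closed walk. For complex $V_s$, let
$$\mathcal R(X)=\begin{pmatrix}\mathrm{Re}\,X&-\mathrm{Im}\,X\\ \mathrm{Im}\,X&\mathrm{Re}\,X\end{pmatrix}.$$
Apply item 2 with the matrices $\mathcal R(V_s)$ to the direct sum of each pair with itself. This shows that $(\mathcal R(\tilde G),\mathcal R(\tilde M))$ is accepted. The map $\mathcal R$ preserves products, invertibility and spectral radii.

For item 4, suppose $g=y^{\mathrm T}Gy\le0$ with $y\neq0$. Applying $V_1=y$ to $(G,M)$ and $V_2=\sqrt{-g}$ to $(1,0)$ gives $\tilde G=0$, contrary to item 3. ∎

If $S\succ0$, a congruence with $S^{-1/2}$ lets us assume $S=I$. It replaces $A_l$ by $S^{-1/2}A_lS^{1/2}$.

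### 3.1 Extensions of the classical test

We first introduce the quantity which limits all extensions. We then prove the limit (Theorem 1) and derive a norm bound from it (Lemma 2).

**Definition 3 (Walk radius).** For $S\succ0$, the *walk radius* $\nu(G,M)$ is the smallest $\nu\ge0$ such that
$$\sum_{t=0}^{T-1}y_{t+1}^{\mathrm T}M_{l_t}y_t\le\nu\sum_{t=0}^{T}y_t^{\mathrm T}Sy_t \tag{4}$$
for all admissible words $l_0\cdots l_{T-1}$ and all $y_0,\dots,y_T\in\mathbb R^n$.

For $G=I$, this is the supremum of the numerical radii of the block shift matrices with weights $A_{l_0},\dots,A_{l_{T-1}}$.

**Theorem 1.** *If a sound extension accepts $(G,M)$, then $S\succ0$ and $\nu(G,M)<1$.*

*Proof.* Lemma 1 gives $S\succ0$. Fix a closed walk with labels $l_0,\dots,l_{T-1}$ and vectors $y_0,\dots,y_{T-1}$. All indices are taken modulo $T$. We claim that
$$D:=\sum_{t=0}^{T-1}\big(y_{t+1}^{\mathrm T}M_{l_t}y_t-y_t^{\mathrm T}Gy_t\big)\le0. \tag{5}$$

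Let $V$ have the columns $y_0,\dots,y_{T-1}$, and define the $T\times T$ matrices
$$C_l=\sum_{t:\,l_t=l}e_{t+1}e_t^{\mathrm T}.$$
Since $\|C_l\|\le1$, the test accepts $(I,\theta C)$ for $0<\theta<1$. By Lemma 1, it accepts $(I+\epsilon V^{\mathrm T}GV,\ \theta C+\epsilon V^{\mathrm T}MV)$ for $\epsilon>0$. Set
$$A_l(\epsilon)=(C_l+\epsilon V^{\mathrm T}M_lV)(I+\epsilon V^{\mathrm T}GV)^{-1},\qquad P(\epsilon)=A_{l_{T-1}}(\epsilon)\cdots A_{l_0}(\epsilon).$$
Soundness and the limit $\theta\to1$ give $\mathrm{spr}\,P(\epsilon)\le1$ for all $\epsilon>0$.

Let $J$ be the set of all $s$ with $l_{s+t}=l_t$ for every $t$. It contains $0$. The matrix $P(0)$ is diagonal, with ones at the indices in $J$ and zeros elsewhere. For $s\in J$, we have $C_{l_t}e_{s+t}=e_{s+t+1}$ and $e_{s+t+1}^{\mathrm T}C_{l_t}=e_{s+t}^{\mathrm T}$. The product rule therefore yields
$$e_s^{\mathrm T}P'(0)e_s=\sum_{t=0}^{T-1}e_{s+t+1}^{\mathrm T}\big(V^{\mathrm T}M_{l_t}V-C_{l_t}V^{\mathrm T}GV\big)e_{s+t}=D.$$
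Hence the principal submatrix $Q$ of $P'(0)$ indexed by $J$ has trace $|J|D$. Dividing the rows in $J$ by $\epsilon$ shows that
$$\epsilon^{-|J|}\det\big((1+\epsilon\mu)I-P(\epsilon)\big)\to\det(\mu I-Q)\qquad(\epsilon\to0),$$
locally uniformly in $\mu\in\mathbb C$.

If $D>0$, then $Q$ has an eigenvalue with positive real part. By Hurwitz's theorem, for small $\epsilon>0$ the matrix $P(\epsilon)$ has an eigenvalue $1+\epsilon\mu_\epsilon$ with $\mathrm{Re}\,\mu_\epsilon>0$. This contradicts $\mathrm{spr}\,P(\epsilon)\le1$ and proves (5).

By strong connectivity, any walk of length $T$ extends to a closed walk of length at least $T+2$. Setting the additional vectors in (5) to zero gives (4) with $\nu=1$. Finally, $(G,(1+\eta)M)$ is also accepted for some $\eta>0$, so $(1+\eta)\nu(G,M)\le1$. ∎

**Lemma 2.** *If $S\succ0$, then $\|A_{l_{T-1}}\cdots A_{l_0}\|_S\le2\,\nu(G,M)^T$ for every admissible word of length $T\geq1$.*

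*Proof.* We may assume $S=I$. By scaling $M$, it suffices to prove the bound $2$ when $\nu(G,M)\le1$. Choose any $y_T$ and set $y_t=A_{l_t}^{\mathrm T}y_{t+1}$. Then $y_{t+1}^{\mathrm T}M_{l_t}y_t=y_t^{\mathrm T}Gy_t=\|y_t\|^2$. Inequality (4) for the vectors $\frac12y_0,y_1,\dots,y_T$ reduces to $\frac12\|y_0\|^2\le\frac14\|y_0\|^2+\|y_T\|^2$. Thus $\|y_0\|\le2\|y_T\|$. ∎

A sound extension can therefore only certify closed loops whose overshoot is below two in one fixed ellipsoidal norm. This holds however many Lyapunov matrices it contains.

### 3.2 Tests which are not extensions

A test may give up some quadratically stable systems in order to accept others. An example is (3) with $(G,M_l)$ replaced by $\alpha_i(G,M_l)$, for fixed weights $\alpha_i>0$. Such weights let a large norm on one edge be balanced by small norms on other edges. Up to a constant factor, no test that accepts the zero system achieves more than this.

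**Theorem 2.** *If a sound test accepts $(1,0)$ and $(G,M)$, then $S\succ0$ and every closed walk satisfies*
$$\prod_{t=0}^{T-1}\|A_{l_t}\|_S\le4^T .$$

*Proof.* By Lemma 1, we may assume $S=I$. Then $\|G^{-1}\|\le1$, because $y^{\mathrm T}Gy=\|y\|^2$. The test accepts $\hat G=\mathrm{diag}(G,1)$, $\hat M_l=\mathrm{diag}(M_l,0)$. Indices are again taken modulo $T$.

Choose unit vectors $p_t,x_t$ with $p_t^{\mathrm T}A_{l_t}x_t=\|A_{l_t}\|$, and set
$$u_t=\begin{pmatrix}p_t\\1\end{pmatrix},\qquad v_t=\begin{pmatrix}G^{-1}x_t\\-p_t^{\mathrm T}x_t\end{pmatrix}.$$
Then
$$u_t^{\mathrm T}\hat Gv_t=0,\qquad u_t^{\mathrm T}\hat M_{l_t}v_t=\|A_{l_t}\|,\qquad \|u_t\|^2=2,\qquad 0<\|v_t\|^2\le2. \tag{6}$$
Since $u_t^{\mathrm T}\hat Gu_t>0$, the vectors $u_t$ and $v_t$ are linearly independent. For $|z|=1$, the stacked matrices $V_t(z)=v_te_t^{\mathrm T}+z\,u_te_{t+1}^{\mathrm T}$ therefore have full column rank. Moreover,
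$$\sum_tV_t(z)^*XV_t(z)=z^{-1}\Phi_-(X)+\Phi_0(X)+z\,\Phi_+(X),$$
where
$$\Phi_-(X)=\sum_t(u_t^{\mathrm T}Xv_t)\,e_{t+1}e_t^{\mathrm T},\qquad \Phi_+(X)=\sum_t(v_t^{\mathrm T}Xu_t)\,e_te_{t+1}^{\mathrm T},$$
$$\Phi_0(X)=\sum_t(v_t^{\mathrm T}Xv_t+u_{t-1}^{\mathrm T}Xu_{t-1})\,e_te_t^{\mathrm T}.$$

By (6), $\Phi_-(\hat G)=0$. Hence $\hat G$ is mapped to $\Gamma(z)=\Phi_0(\hat G)+z\Phi_+(\hat G)$. On the unit circle, the Hermitian part of $\Gamma(z)$ is $\sum_tV_t(z)^*V_t(z)\succ0$. Since $\Gamma$ is affine, its Hermitian part is positive definite on the whole closed unit disc. Consequently,
$$F_l(z)=\big(\Phi_-(\hat M_l)+z\Phi_0(\hat M_l)+z^2\Phi_+(\hat M_l)\big)\Gamma(z)^{-1}$$
and $F=F_{l_{T-1}}\cdots F_{l_0}$ are holomorphic near the closed disc.

Item 3 of Lemma 1 gives $\mathrm{spr}\,F(z)\le1$ for $|z|=1$. Thus $|\mathrm{tr}\,F(z)^k|\le T$ on the circle for all $k\geq1$. By the maximum principle, the same holds at $z=0$. Since the spectral radius of a matrix $X$ equals $\limsup_k|\mathrm{tr}\,X^k|^{1/k}$, we obtain $\mathrm{spr}\,F(0)\le1$.

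Finally, $\Gamma(0)$ is diagonal with entries $\gamma_t=\|v_t\|^2+\|u_{t-1}\|^2\in(0,4]$, and $F_{l_t}(0)e_t=\gamma_t^{-1}\|A_{l_t}\|e_{t+1}$. So $e_0$ is an eigenvector of $F(0)$ with eigenvalue $\prod_t\|A_{l_t}\|/\gamma_t$, and the claim follows. ∎

We do not know whether the constant $4$ is optimal, but it cannot be lowered below $2$. To see this, take a cycle with two nodes and the labels $1,2$. For $0<c<2$, the slack test accepts $G=I_2$, $M_l=c\,e_le_l^{\mathrm T}$. A certificate is $X_j=M_l+(1-c/2)I$, where $l$ is the label entering $j$.

## 4 SYNTHESIS

We now show that the bound of Theorem 1 can be approached by explicit LMIs, and then compare the resulting decay rates.

For $d\ge0$, let the nodes of the graph $\mathcal G_d$ be the admissible words of length $d$. For every admissible word $\omega l$ of length $d+1$, an edge with label $l$ leads from $\omega$ to the last $d$ letters of $\omega l$. The *memory-$d$ test* is (3) on $\mathcal G_d$. It is a sound extension, because $\mathcal G_d$ generates every label sequence of $\mathcal G$. Path-dependent Lyapunov matrices of this kind are familiar from [10, 12]. Here only the certificate has memory, and the controller remains the single gain $K=ZG^{-1}$.

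**Theorem 3.** *If $S\succ0$ and $\nu(G,M)<\cos\frac{\pi}{d+3}$, then the memory-$d$ test accepts $(G,M)$.*

*Proof.* Let $\kappa=\cos\frac\pi{d+3}$ and choose $r$ with $\nu(G,M)<r<\kappa$. For every admissible word, the symmetric block tridiagonal matrix with diagonal blocks $2rS$ and subdiagonal blocks $-M_{l_t}$ is positive definite by (4). Its successive Schur complement pivots are $2rS-Y_\omega$, where $\omega$ runs through the prefixes of the word and
$$Y_\emptyset=0,\qquad Y_{\omega l}=M_l(2rS-Y_\omega)^{-1}M_l^{\mathrm T}.$$
Hence this recursion is well defined, $Y_\omega\prec2rS$, and
$$\begin{pmatrix}Y_{\omega l}&M_l\\ \bullet&2rS-Y_\omega\end{pmatrix}\succeq0 \tag{7}$$
for all admissible words $\omega l$. For words of length $d+1$, redefine $Y_\omega=2rS$. Then (7) remains valid for all admissible $\omega l$ of length at most $d+1$.

Let $s_0,\dots,s_{d+1}$ be proportional to $\sin\frac{(k+1)\pi}{d+3}$, with $\sum_k s_k^2=1$. With $s_{-1}=s_{d+2}=0$, we have $s_{k-1}+s_{k+1}=2\kappa s_k$, and thus $\sum_{k=0}^ds_ks_{k+1}=\kappa$. For a node $\omega$ of $\mathcal G_d$, let $\omega[k]$ be its suffix of length $k$, and put
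$$W_\omega=\sum_{k=0}^ds_k^2\,Y_{\omega[k]}+2rs_{d+1}^2S .$$

Consider an edge $(\omega,\omega',l)$. Apply (7) to the word $\omega[k]l$, perform a congruence with $\mathrm{diag}(s_{k+1}I,s_kI)$, and sum over $k=0,\dots,d$. Since $\omega[k]l=\omega'[k+1]$ for $k<d$, and since $Y_\emptyset=0$, the result is
$$\begin{pmatrix}W_{\omega'}&\kappa M_l\\ \bullet&2rS-W_\omega\end{pmatrix}\succeq0 .$$
Divide by $\kappa$ and add $(1-r/\kappa)\,\mathrm{diag}(S,S)\succ0$. This gives (3) with $X_\omega=W_\omega/\kappa+(1-r/\kappa)S$. ∎

Scalar systems need no additional memory.

**Lemma 3.** *If $a\in\mathbb R^m$ satisfies $\nu=\nu(1,a)<1$, then the slack test on $\mathcal G$ accepts $(1,a)$.*

*Proof.* Let $\xi_i$ be the supremum of $2\sum_{t<T}(a_{l_t}y_{t+1}y_t-\nu y_t^2)$ over all walks of length $T\ge0$ ending in $i$ and all real $y_t$ with $y_T=1$. By (4), $0\le\xi_i\le2\nu$. Scaling the $y_t$ by $\eta\in\mathbb R$ and appending an edge $(i,j,l)$ gives
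$$\xi_j\ge\eta^2\xi_i+2a_l\eta-2\nu\eta^2 .$$
Hence $\begin{pmatrix}\xi_j&a_l\\ a_l&2\nu-\xi_i\end{pmatrix}\succeq0$, and $X_i=\xi_i+1-\nu$ satisfies (3). ∎

For a plant and a sound test $\mathcal T$, let $\rho_{\mathcal T}$ be the infimum of all $r>0$ such that $\mathcal T$ accepts $(G,M/r)$ for some pair of the form (1). This is the best decay rate which the test guarantees during synthesis. We write $\rho_{\rm cl}$, $\rho_{\rm sl}$ and $\rho_d$ for the classical, slack and memory-$d$ tests. Finally, let $\rho_\star$ be the infimum of $\nu(G,M)$ over all pairs (1) with $S\succ0$.

**Theorem 4.** *For every plant, every sound extension $\mathcal T$ and every $d\ge0$,*
$$\tfrac12\rho_{\rm cl}\le\rho_\star\le\rho_{\mathcal T}\le\rho_{\rm cl},\qquad \rho_d\le\frac{\rho_\star}{\cos\frac{\pi}{d+3}}. \tag{8}$$
*In particular, $\rho_\star$ is the infimum of $\rho_{\mathcal T}$ over all sound extensions. The constants are sharp in the following sense.*

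1. *For every $d$, there is a CSLS with $\rho_d=\rho_{\rm cl}=1$ and $\rho_{\rm sl}=\rho_\star=\cos\frac\pi{d+3}$. For $d=0$, this gives $\rho_{\rm sl}=\frac12\rho_{\rm cl}$.*
2. *The supremum of $\rho_{\rm sl}/\rho_\star$ over all CSLSs with $\rho_\star>0$ equals $2$.*

*Proof.* By Lemma 2, the classical test accepts $(S,(A_lS/r)_l)$ whenever $r>2\nu(G,M)$. This pair belongs to the same gain $K$, so $\rho_{\rm cl}\le2\rho_\star$. The other inequalities in (8) follow from Theorem 1, Definition 2 and Theorem 3, respectively.

Both examples have $B^u_l=0$. For item 1, take the scalars $A_1=0$ and $A_2=1$. Allow all words in which the label $2$ occurs at most $d+1$ times in a row. The walk radius is the maximum of $\sum_{t=0}^dy_ty_{t+1}$ over unit vectors in $\mathbb R^{d+2}$, which is $\cos\frac\pi{d+3}$. Lemma 3 gives $\rho_{\rm sl}=\rho_\star$. The graph $\mathcal G_d$ has a self-loop with label $2$, so $1\le\rho_d\le\rho_{\rm cl}=1$.

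For item 2, the upper bound follows from (8). Let $n$ be a power of two, and let $h_1,\dots,h_n$ be the columns of an orthogonal matrix $H$ with entries $\pm n^{-1/2}$. Take one node with $n$ self-loops, and $A_l=h_le_l^{\mathrm T}$. If the slack test succeeds at rate $r$, some $X\succ0$ satisfies $X_{ll}h_lh_l^{\mathrm T}\prec r^2X$, that is, $X_{ll}\,h_l^{\mathrm T}X^{-1}h_l<r^2$. Multiplying over $l$ and using Hadamard's determinant inequality gives
$$r^{2n}>\det X\,\det(H^{\mathrm T}X^{-1}H)=1.$$
Hence $\rho_{\rm sl}\ge1$. On the other hand,
$$y_{t+1}^{\mathrm T}A_ly_t\le\tfrac12(h_l^{\mathrm T}y_{t+1})^2+\tfrac12(e_l^{\mathrm T}y_t)^2,\qquad \|h_lh_l^{\mathrm T}+e_ke_k^{\mathrm T}\|=1+n^{-1/2}$$
for all $k,l$. Summing along a walk gives $\rho_\star\le\frac12(1+n^{-1/2})$. Now let $n\to\infty$. ∎

## 5 APPLICATION TO WEAKLY HARD REAL-TIME CONTROL SYSTEMS

Consider a single-input plant $\bar x(t+1)=\bar A\bar x(t)+\bar B\bar u(t)$. Under the zero strategy, $\bar u(t)=K\bar x(t)$ if the control attempt succeeds and $\bar u(t)=0$ otherwise. As in [1, Sect. 5], the label $l$ stands for one success followed by $l-1$ losses, so
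$$A_l=\bar A^{\,l-1}(\bar A+\bar BK). \tag{9}$$

By a WHRT constraint we mean a window constraint which bounds the number of consecutive losses, permits at least one loss, and remains satisfied when a loss is replaced by a success. We use a strongly connected graph for it. The loss histories reachable from the loss-free history provide one. All words $1^j\,2\,1^j$ are then admissible.

For $k\ge3$, the constraint "$k-1$ of $k$" requires at least $k-1$ successes in every window of length $k$. Its graph has the nodes $1,\dots,k-1$ and the edges $(1,1,1)$, $(1,k-1,2)$ and $(i,i-1,1)$ for $i\ge2$.

Any gain which stabilizes the loss-free loop tolerates sufficiently rare losses. The next theorem shows that extensions can nevertheless fail for every constraint.

**Theorem 5.** *Let a sound extension be feasible for a single-input plant of order $n\geq2$ under a WHRT constraint. Then any two eigenvalues $\lambda,\mu$ of $\bar A$, counted with algebraic multiplicity, satisfy*
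$$|\lambda\mu|<1+\sqrt{1+|\lambda+\mu|^2}. \tag{10}$$
*In particular, at most one eigenvalue has modulus at least $\sqrt6$. Under the constraint "2 of 3", moreover,*
$$|\lambda\mu|<\max\{2,\ 1+|\lambda+\mu|\}. \tag{11}$$

*Proof.* Let $(G,M)$ be the accepted pair. By Theorem 1, $\nu=\nu(G,M)<1$. From (9),
$$\lambda\mu I-(\lambda+\mu)A_1+A_2=(\bar A-\lambda I)(\bar A-\mu I)+\big(\bar A-(\lambda+\mu)I\big)\bar BK. \tag{12}$$
The two terms on the right have rank at most $n-2$ and at most one. Hence (12) has a left null vector $y^*$, which we normalize by $y^*Sy=1$. Put $b_l=|y^*M_ly|$ and $\sigma=|\lambda+\mu|$. Multiply (12) by $y^*$ from the left and by $Gy$ from the right. Since $|y^*Gy|\ge1$, we get
$$|\lambda\mu|\le\sigma b_1+b_2. \tag{13}$$

Applying (4) to real and imaginary parts gives $\mathrm{Re}\sum_t y_{t+1}^*M_{l_t}y_t\le\nu\sum_t y_t^*Sy_t$ for complex vectors. Take $y_t=c_te^{\mathrm i\phi_t}y$ with $c_t\geq0$, and choose the phases successively so that every summand on the left is nonnegative. This yields
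$$\sum_tb_{l_t}c_tc_{t+1}\le\nu\sum_tc_t^2. \tag{14}$$
Use the word $1^j\,2\,1^j$ and $c=(q^j,\dots,q,1,1,q,\dots,q^j)$ with $0\le q<1$. As $j\to\infty$, we obtain
$$\frac{2q}{1-q^2}\,b_1+b_2\le\frac{2\nu}{1-q^2}.$$
Choose $q$ with $2q/(1-q^2)=\sigma$. Then $2/(1-q^2)=1+\sqrt{1+\sigma^2}$, and (13) gives (10).

Suppose $|\lambda|,|\mu|\ge\sqrt6$, and let $p=|\lambda\mu|$. Then (10) implies $p^2-2p<(|\lambda|+|\mu|)^2$. Dividing by $p^2$ gives the contradiction
$$1<\frac2p+\Big(\frac1{|\lambda|}+\frac1{|\mu|}\Big)^2\le\frac26+\frac46 .$$

Under "2 of 3", use (14) with $c_t=1$ and the words $1^j$ and $(12)^j$. As $j\to\infty$, this gives $b_1\le\nu$ and $b_1+b_2\le2\nu$. Hence $\sigma b_1+b_2\le\nu\max\{2,1+\sigma\}$, and (11) follows from (13). ∎

For plants of order two, these conditions are exact, and no sound extension is feasible for more plants than the LMI of [1, 3].

**Theorem 6.** *Let $(\bar A,\bar B)$ be a controllable single-input plant of order two, with $\tau=\mathrm{tr}\,\bar A$ and $\delta=\det\bar A$.*

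1. *Under any WHRT constraint, the slack test is feasible if and only if some sound extension is feasible.*
2. *Under "2 of 3", this is the case if and only if $|\delta|<\max\{2,1+|\tau|\}$.*
3. *It is the case under "$k-1$ of $k$" for some $k$ if and only if $|\delta|<1+\sqrt{1+\tau^2}$.*
4. *For all $\tau$ and $\delta$, one gain steers every state to zero within four time steps under all constraints "$k-1$ of $k$" with $k\ge3$.*

*Proof.* By Lemma 1, feasibility does not depend on the state coordinates. We may therefore take
$$\bar A=\begin{pmatrix}0&1\\-\delta&\tau\end{pmatrix},\qquad \bar B=\begin{pmatrix}0\\1\end{pmatrix}.$$
For $a_1\in\mathbb R$, the gain $K=(\delta,\ a_1-\tau)$ gives
$$A_l=\begin{pmatrix}0&a_{l-1}\\0&a_l\end{pmatrix},\qquad a_0=1,\quad a_{l+1}=\tau a_l-\delta a_{l-1}. \tag{15}$$

Suppose an extension accepts the scalar pair $(1,a)$ with $a=(a_1,\dots,a_m)$. By Lemma 1, it accepts $G=I$ with $M_l=\mathrm{diag}(0,a_l)$. It still does so after $\epsilon a_{l-1}$ is inserted in the upper right corner, for small $\epsilon>0$. This is (15) after a diagonal change of coordinates. *Thus an extension is feasible whenever it accepts a scalar pair which obeys the recursion in (15).*

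For item 1, let a sound extension accept a pair $(G,M)$ belonging to an arbitrary gain $K$. By the Cayley–Hamilton theorem,
$$\delta G-\tau M_1+M_2=(\bar A-\tau I)\bar BKG,\qquad M_{l+1}=\tau M_l-\delta M_{l-1}\quad(l\ge2).$$
Choose a real $y$ with $y^{\mathrm T}(\bar A-\tau I)\bar B=0$ and $y^{\mathrm T}Gy=1$. The numbers $a_l=y^{\mathrm T}M_ly$ obey the recursion in (15), and $\nu(1,a)\le\nu(G,M)<1$. By Lemma 3, the slack test is feasible. The converse holds because the slack test is a sound extension.

Necessity in items 2 and 3 is Theorem 5. For sufficiency in item 2, first let $|\delta|<2$ and take $a_1=0$. The label $2$ never occurs twice in a row, so $\nu(1,a)=|\delta|/2<1$ and Lemma 3 applies. If $|\delta|<1+|\tau|$, take $a_1=\delta\,\mathrm{sgn}(\tau)/(1+|\tau|)$. Then $|a_1|=|a_2|<1$, so even the classical test accepts $(1,a)$.

For sufficiency in item 3, the case $\tau=0$ is covered by item 2. Otherwise set
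$$c=\frac1{\sqrt{1+\tau^2}}\in(0,1),\qquad \theta=\frac{|\delta|}{1+\sqrt{1+\tau^2}}<1,\qquad a_1=\theta\tau c\,\mathrm{sgn}(\delta).$$
Then $a_1^2=\theta^2(1-c^2)$ and $|a_2|=\theta(1+c)$. Choose
$$X_i=1-c+2c\,\frac{i-1}{k-2}\in(0,2).$$
On the edge with label $2$, we have $X_j(2-X_i)=(1+c)^2>a_2^2$. On every edge with label $1$, we have $X_j(2-X_i)\ge1-c^2-4/(k-2)$, which exceeds $a_1^2$ for large $k$. So (3) holds for $(1,a)$.

For item 4, take $a_1=0$ in (15). Then $A_1^2=0$, and any four consecutive control attempts contain two consecutive successes. ∎

For a double pole $\lambda$, the condition in item 3 reads $|\lambda|<\sqrt6$. Hence the constant $\sqrt6$ in Theorem 5 is sharp.

The following example shows that dropping the extension property does not remove the obstruction in general.

**Theorem 7.** *Consider the plant*
$$\bar A=\begin{pmatrix}0&1&0\\0&0&1\\64&0&0\end{pmatrix},\qquad \bar B=\begin{pmatrix}0\\0\\1\end{pmatrix}$$
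*under the constraint that every window of length eight contains three consecutive successes. The gain $K=(-64,0,0)$ steers every state to zero within eight time steps. However, no sound test which accepts $(1,0)$ is feasible.*

*Proof.* The first claim follows from $(\bar A+\bar BK)^3=0$.

Suppose such a test accepts a pair belonging to some gain, and let $(a,b,c)$ be the last row of $A_1$. The loss-free sequence is admissible, so the roots of $z^3-cz^2-bz-a$ lie in the unit disc. Hence $|a|\le1$ and $|b|,|c|\le3$. A direct calculation gives
$$\mathrm{tr}(A_2A_1)=\mathrm{tr}(\bar AA_1^2)=64+2a+bc\ge53 .$$
Therefore $\|A_1\|_S\|A_2\|_S\ge\mathrm{spr}(A_2A_1)\ge53/3>16$.

The periodic pattern "success, success, success, loss, success, loss" satisfies the constraint, and its labels are $1,1,2,2$. Since the graph is finite, some closed walk carries a power of this word. Theorem 2 then gives $\|A_1\|_S\|A_2\|_S\le16$, a contradiction. ∎

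These failures are caused by the convexification, since node-dependent quadratic Lyapunov functions do exist. For the deadbeat gains of Theorems 6 and 7, all sufficiently long admissible products vanish. Let $P_i$ be the finite sum of $\Psi^{\mathrm T}\Psi$ over the products $\Psi$ along all walks starting in $i$, including the empty walk. Then $P_i-A_l^{\mathrm T}P_jA_l\succeq I$ on every edge. So the analysis LMI of [1, Sect. 3.1] certifies these gains.

## 6 NUMERICAL EXAMPLE

We scale the dynamics of the nominal plant in [1, Sect. 6] by a factor $\beta>0$:
$$\bar A=\beta\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad \bar B=\begin{pmatrix}0\\1\end{pmatrix}.$$
The case studied in [1] is $\beta=1$ under "2 of 3". Here $\tau=\beta$ and $\delta=-\beta^2$, so Theorem 6 and its proof give the exact values in Table 1.

**Table 1.** Values of $\beta$ for which a stabilizing non-switching gain is obtained.

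| Method | Constraint | Range |
|---|---|---|
| classical test | 2 of 3 | $\beta<(1+\sqrt5)/2\approx1.618$ |
| slack test | 2 of 3 | $\beta<(1+\sqrt5)/2$ |
| best sound extension | 2 of 3 | $\beta<(1+\sqrt5)/2$ |
| slack test or best sound extension | $k-1$ of $k$, with $k$ large enough | $\beta<\sqrt3\approx1.732$ |
| $K=-\beta\,(1,\ 1)$ | $k-1$ of $k$, any $k\ge3$ | all $\beta$ |

For $\beta=2$, the non-switching synthesis inequalities of [1] are thus infeasible for every performance index and every WHRT constraint. Yet $K=(-2,-2)$ is deadbeat under "2 of 3" and therefore achieves a finite $\ell^2$-gain.

## 7 CONCLUSION

We determined the best decay rate which sound dimension-free extensions of the common quadratic LMI can certify for a non-switching gain. The shared slack variable, combined with memory in the certificate, approaches this rate. The total gain over the classical LMI is at most a factor of two. For single-input WHRT control systems with the zero strategy, this limit excludes all plants with two poles of modulus at least $\sqrt6$. Tuning scalar parameters does not help on the plant of Theorem 7, so a general design method needs ingredients outside the class studied here, such as plant-dependent reference matrices.

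Two questions remain open. The optimal constant in Theorem 2 is only known to lie between $2$ and $4$. Moreover, our bounds concern stabilization and decay rates, and they do not determine the best certifiable $\ell^2$-gain when the LMIs are feasible.
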